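# BlindDISCOM: Minimax Sparse Regression for Multimodal Data With Block-Wise Missingness and Measurement Errors of Unknown Variance

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In multimodal studies, whole modalities are often absent for some subjects, and each modality is recorded with its own level of noise. The convergence theorem for AdapDISCOM (Baldé et al., 2025) accounts for the missing blocks but treats the predictors as error-free. We propose BlindDISCOM, which allows an unknown error variance in every modality and needs no replicates or validation data. Let $s$ be the sparsity, $p_k$ the size of modality $k$, $n_{kl}$ the number of subjects having both modalities $k$ and $l$, and $\tau^2$ a bound on the error variances. Under eigenvalue, fourth-moment and identifiability conditions, the minimax $\ell_2$ rate for a fixed number of modalities and every missingness pattern is
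$$\max_{k,l}\sqrt{\frac{s\log(p_k/s)}{n_{kl}}}+\min\Big\{\tau^2,\ \max_{k,l}\frac{\sqrt{p_k}}{n_{kl}}\Big\}.$$
When the number $K$ of modalities grows and all overlaps are proportional to the sample size $N$, the second term becomes $\min\{\tau^2,\sqrt{p\min(K,s)}/N\}$, where $p=\sum_kp_k$. BlindDISCOM attains both rates without knowing $\tau$, in polynomial time when $\min(K,s)=O(\log p)$.

## 2 Introduction

Biomedical cohorts combine imaging, genetic and clinical measurements. Few participants undergo every examination, and the precision of each instrument is seldom known. A regression analysis of such data must therefore cope with missing blocks and with noise of unknown size.

Corrections for measurement error in sparse regression usually subtract the error covariance from the Gram matrix. Loh and Wainwright (2012), Datta and Zou (2017) and Belloni et al. (2017) take this covariance to be known or separately estimable. Rudelson and Zhou (2017) use a known trace of the latent covariance, and Kim and Song (2026) use replicates. The selector of Rosenbaum and Tsybakov (2010) needs only a bound on the errors, but its error bound does not vanish at a fixed noise level.

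For block-wise missingness, Yu et al. (2020) introduced DISCOM, a Lasso built on available-case covariances. Baldé et al. (2025) added modality-specific weights to accommodate heterogeneous noise. Their main theorem gives the rate $\|\beta^0\|_1\sqrt{s\log p/n}$ for the coefficient vector $\beta^0$ when $s^2\log p=o(n)$, where $n=\min_{k,l}n_{kl}$. Its proof centers the sample moments at the latent covariance, so it does not cover measurement errors of fixed size. Risebrow and Berrett (2026) have since found the minimax rate for error-free predictors and a fixed number of modalities.

Our starting point is that a predictor with a zero coefficient is an instrument for the mismeasured active predictors. Kang et al. (2016) showed that sparsity can replace knowing which instruments are valid. Gautier and Tsybakov (2019) and Schur et al. (2026) study sparse effects with many given instruments. For a scalar effect and $q$ given instruments, Chao and Swanson (2005) and Mikusheva and Sun (2022) show that consistency requires the instrument strength to outgrow $\sqrt q$. Our second term is of that type. Here, however, the instruments are not given, the support is unknown and the data are incomplete.

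The contributions are: (i) an error bound under block-wise missingness and unknown modality-specific error variances; (ii) a matching lower bound for every pattern when $K$ is fixed; (iii) the sharp dependence on a growing $K$ for balanced patterns; and (iv) as a complement, an extension of the AdapDISCOM rate to unknown error variances under its original moment and eigenvalue conditions.

Section 3 presents the model, the estimator and the theory. Sections 4 and 5 discuss the results, and the Appendix contains the proofs.

## 3 Method

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\max}$ for the largest absolute entry. The map $\mathcal H_s$ keeps the $s$ entries of largest magnitude. The symbol $\lesssim$ hides constants depending only on the parameters $m,L,\kappa$ of Section 3.3.1.

### 3.1 Missing data and additive measurement error of unknown variance

Let
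$$y=X^\top\beta^0+\varepsilon,\qquad Z=X+W,$$
where $X$, $W$ and $\varepsilon$ are centered and mutually uncorrelated. The support $J$ of $\beta^0$ has at most $s$ elements. The $p$ predictors form $K$ modalities of sizes $p_1,\dots,p_K$. For $t\in\mathbb R^K$, let $D_t$ be the diagonal matrix equal to $t_k$ on modality $k$. The error covariance is $D=D_{(\tau_1^2,\dots,\tau_K^2)}$ and is unknown. Put
$$\Sigma=\mathbb E XX^\top,\qquad \Gamma=\mathbb EZZ^\top=\Sigma+D,\qquad \mathbf C=\mathbb E Zy=\Sigma\beta^0.$$
We do not assume $\Sigma_{jj}=1$. Latent predictors cannot be standardized, and that assumption would reveal $D$.

We have $N$ independent copies of $(Z,y)$. The response is always observed. Modalities are missing completely at random, and we condition on the pattern. Let $n_{kl}\ge1$ count the subjects having both modalities $k$ and $l$, and let $\nu_k=\min_ln_{kl}$. Label the modalities so that $n=\nu_1\le\dots\le\nu_K$.

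Weights that tend to one, as in the AdapDISCOM theorem, do not remove the effect of $D$. Indeed, every minimizer of $\frac12b^\top\Gamma b-\mathbf C^\top b+\lambda\|b\|_1$ satisfies $b^\top(\Gamma b-\mathbf C)\le0$. At $\beta^0$ this expression equals $\beta^{0\top}D\beta^0$, which is positive as soon as an active modality is noisy.

We therefore estimate $\theta^0=(\beta^0,D\beta^0)$ jointly. Call $\theta=(b,u)$ *admissible* if $b$ is $s$-sparse, $\|b\|\le1$, and $u$ belongs to $\mathcal Q(b)=\{D_tb:t\in[0,1]^K\}$. Define
$$r(\theta)=\Gamma b-\mathbf C-u=\Gamma(b-\beta^0)-(u-D\beta^0),\qquad d(\theta,\theta')=\|b-b'\|+\|u-u'\|.$$

### 3.2 Direct sparse regression without knowledge of the error variances (BlindDISCOM)

Fix $\eta\in(0,1/2]$ and put
$$h=\min(K,s),\qquad \bar h=h+\log\frac1\eta,\qquad \ell_k=\log\Big(e+\frac{p_1+\dots+p_k}{s}\Big)+\log\frac1\eta,$$
$$\epsilon=\max_k\sqrt{\frac{s\ell_k}{\nu_k}},\qquad \zeta=\Big(\bar h\sum_{k}\frac{p_k}{\nu_k^2}\Big)^{1/2}.$$
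The procedure takes $s,\eta,m,L,\kappa$ as inputs. Let $s'=\lceil(1+4/m^2)s\rceil$ and $\gamma=m\kappa/240$. Let $R$ be the least integer with $(1-m/2)^R\le\gamma/m$, and let $A=A(m,L,\kappa)$ be a sufficiently large constant. The map $\Pi$ applies $\mathcal H_{s'}$ and then projects onto the unit ball.

Lemma 3 constructs two median-of-means statistics from available-case covariances. The first, $\widehat g(x)$, estimates $\Gamma x-\mathbf C$. The second, $\widehat F(\theta,\theta')$, estimates $\|r(\theta)\|^2-\|r(\theta')\|^2$.

If $A\epsilon\ge1$, return $\widehat\beta=0$. Otherwise split the subjects by Lemma 1. Round $j\ge1$ of each of Steps 1 and 2 receives weight $2^{-j}/3$, and Step 3 receives weight $1/3$. Split each round again into $R+1$ parts of equal weight. Within a round, $\widehat g_i$ is computed on part $i$ and $\widehat F$ on the last part.

**Step 1 (uncorrected fit).** Let $j_1$ be the least $j\ge0$ with $A4^j\epsilon\ge1$. Start at $x=0$. In each round $j=j_1,\dots,1$, update $x\leftarrow\Pi(x-\widehat g_i(x))$ for $i=1,\dots,R$. At the end set $\theta_1=(b_1,0)$ with $b_1=\mathcal H_sx$.

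**Step 2 (corrected fit).** Let $\delta_j=A4^j(\epsilon+\zeta)$, and let $j_2$ be the least $j\ge0$ with $\delta_j\ge2$. Start at $(0,0)$ and run rounds $j=j_2,\dots,1$. A round with current pair $\bar\theta=(\bar b,\bar u)$ and radius $\delta=\delta_j$ proceeds as follows.

1. For an $s'$-sparse $x$, take a finite set $\mathcal U(x)\subset\mathcal Q(x)$ lying within $3\delta$ of $\bar u$. It must approximate to accuracy $\gamma\delta$ every point of $\mathcal Q(x)$ within $2\delta$ of $\bar u$.
2. Grow a tree of depth $R$ from the root $\bar b$. A node $x$ at depth $i-1$ has the children $\Pi(x-\widehat g_i(x)+u)$ for $u\in\mathcal U(x)$.
3. List $\bar\theta$ and all pairs $(b,u)$ such that $b=\mathcal H_sx$ for a node $x$ at depth $R$, $\|b-\bar b\|\le2\delta$ and $u\in\mathcal U(b)$.
4. Replace $\bar\theta$ by a minimizer of $\widehat F(\cdot,\bar\theta)$ over the list.

Call the final pair $\theta_2=(b_2,u_2)$.

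**Step 3 (comparison).** Let $\Delta=d(\theta_1,\theta_2)$. Return $\widehat\beta=b_2$ if $\Delta\ge16\delta_0/\kappa$ and $\widehat F(\theta_1,\theta_2)\ge\kappa^2\Delta^2/32$. Otherwise return $\widehat\beta=b_1$.

The set $\mathcal Q(x)$ is a box of dimension $h'\le\min(K,s')$. To build $\mathcal U(x)$, take a cubic lattice of mesh $\gamma\delta/\sqrt{h'}$ in its span. Project the lattice points within $3\delta$ of $\bar u$ onto the box, and keep the projections within $3\delta$ of $\bar u$. Comparing volumes gives $|\mathcal U(x)|\le(15/\gamma)^{h'}$. Each list therefore has at most $e^{a_0h}$ members, with $a_0=a_0(m,\kappa)$. This is why $\zeta$ involves $h$ and not the entropy $s\log(p/s)$ of all sparse vectors.

Several ingredients are borrowed. They are hard thresholding at an enlarged sparsity (Jain et al., 2014), its use with robust gradients (Liu et al., 2019), testing over local nets (Birgé, 2006), and split-sample products (Angrist and Krueger, 1995).

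### 3.3 Theoretical Study

#### 3.3.1 Convergence Rate

Let $U^{(0)}=y$, and let $U^{(k)}$ be modality $k$ of $Z$. The conditions involve constants $m,\kappa\in(0,1]$ and $L>0$.

**(B1).** $mI\preceq\Sigma\preceq\Gamma\preceq I$ and $\|\beta^0\|\le1$.

**(B2).** For all unit vectors $a_k,v_l$ and all real numbers $c_{kl}$,
$$\operatorname{Var}\Big(\sum_{k,l=0}^Kc_{kl}\langle a_k,U^{(k)}\rangle\langle v_l,U^{(l)}\rangle\Big)\le L^2\sum_{k,l}c_{kl}^2.$$

**(B3).** $\|(\Gamma-D_t)b-\mathbf C\|\ge\kappa\|b-\beta^0\|$ for all $s$-sparse $b$ and all $t\in[0,1]^K$.

Other known upper bounds in (B1) reduce to 1 by rescaling. Condition (B2) involves only fourth moments. It holds with $L=(K+1)Q$ if $\mathbb E\langle a,U^{(k)}\rangle^4\le Q^2$ for all $k$ and all unit $a$. It holds with $L$ free of $K$ if $(Z,y)$ is a bounded linear image of independent standardized variables with bounded fourth moments.

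Condition (B3) is a quantitative way of saying that the moment equation has only one sparse solution. It follows from the design condition
$$\|\Sigma_{T^cT}\,v\|\ge\kappa\|v\|\qquad\text{for all }|T|\le2s,\ v\in\mathbb R^T,\tag{1}$$
by looking at the coordinates outside $T=J\cup\operatorname{supp}b$. No single correlation needs to be large for (1) to hold.

**Theorem 1.** *Assume (B1), (B2) and $\nu_k\ge(\ell_k+\bar h)\log^2(2K)$ for all $k$. With probability at least $1-\eta$,*
$$\|\widehat\beta-\beta^0\|\lesssim\epsilon+\|D\beta^0\|.$$
*If (B3) also holds, then with the same probability*
$$\|\widehat\beta-\beta^0\|\lesssim\epsilon+\min\{\|D\beta^0\|,\zeta\}.$$
*The expected running time is $e^{O(h)}(Np/\eta)^{O(1)}$.*

**Remark.** Take $K$ fixed, $D=0$ and $\eta=1/p$. The error is then $O(\sqrt{s\log p/n})$ without (B3). Compared with the AdapDISCOM theorem, the factor $\|\beta^0\|_1$ and the requirement $s^2\log p=o(n)$ disappear, although (B1) and (B2) ask more of the design. Up to the form of the logarithm, $\epsilon$ is the supervised rate of Risebrow and Berrett (2026) at a constant signal-to-noise ratio. The main new content is the case $D\ne0$.

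#### 3.3.2 Minimax Optimality

Let $\mathcal P(\tau,\kappa)$ be the class of models with jointly Gaussian $X,W,\varepsilon$ that satisfy (B1) with $m=1/8$, condition (1), $\mathbb Ey^2\le1$ and $\max_k\tau_k\le\tau$. These models satisfy (B2) with $L^2=8$. The value $\kappa=0$ is allowed here, with $1/0=\infty$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$, $0\le\tau\le1$ and $0\le\kappa\le c$. For every missingness pattern and every estimator $\widetilde\beta$,*
$$\sup_{\mathcal P(\tau,\kappa)}P\big(\|\widetilde\beta-\beta^0\|\ge c\rho\big)\ge\frac14$$
*in each of the following cases.*

*(a) For any pair $(k,l)$ with $s\le cp_k$ and $p_l\ge2$,*
$$\rho=\min\Big\{1,\sqrt{\frac{s\log(p_k/s)}{n_{kl}}}\Big\}+\min\Big\{\tau^2,\frac{\sqrt{p_k}}{\kappa^2n_{kl}}\Big\}.$$

*(b) For $s\le cp$,*
$$\rho=\min\Big\{1,\sqrt{\frac{s\log(p/s)}{N}}\Big\}+\min\Big\{\tau^2,\frac{\sqrt{p\min(K,s)}}{\kappa^2N}\Big\}.$$

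**Remark.** Fix $\eta<1/4$ and $\kappa\in(0,c]$, truncate all rates at 1, and note that $\|D\beta^0\|\le\tau^2$.

For fixed $K$ and $2\le s\le c\min_kp_k$, we have
$$\epsilon\asymp\max_{k,l}\sqrt{s\log(p_k/s)/n_{kl}},\qquad \zeta\asymp\max_{k,l}\sqrt{p_k}/n_{kl}.$$
Theorems 1 and 2(a) thus match for every pattern. At a fixed noise level $\tau>0$, uniformly consistent estimation is possible if and only if
$$n_{kl}\gg s\log(p_k/s)+\sqrt{p_k}\qquad\text{for all }k,l.$$

For arbitrary $K$, suppose that $N\asymp n$ and that the sample-size condition of Theorem 1 holds. Theorems 1 and 2(b) then give the minimax rate
$$\sqrt{\frac{s\log(p/s)}n}+\min\Big\{\tau^2,\frac{\sqrt{p\min(K,s)}}n\Big\}.$$
In particular, the unknown variances cost nothing in rate when $p\min(K,s)\lesssim ns\log(p/s)$.

Finally, the case $\kappa=0$ shows that an error of order $\tau^2$ is unavoidable without an identifiability condition. So the first bound of Theorem 1 is also sharp in these two regimes.

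#### 3.3.3 Coordinatewise Moment Case

Baldé et al. (2025) work under the following conditions, which we apply to the observed predictors where moments are concerned. Their sub-Gaussian condition implies (A3).

**(A2).** $v^\top\Sigma v\ge m\|v\|^2$ whenever $\|v_{J^c}\|_1\le7\|v_J\|_1$, with $m>0$.

**(A3).** $\max_j\mathbb EZ_j^4\le Q^2$ and $\mathbb Ey^4\le Q^2$.

Under these conditions a simpler estimator handles unknown variances, provided that some individual instruments are strong. The next condition expresses this, in the spirit of the sensitivities of Gautier and Tsybakov (2019).

**(B4).** For all $v\in\mathbb R^p$ and all $T\supseteq J$ with $|T|\le3s$,
$$\kappa'\|v\|\le\sqrt s\,\|(\Sigma v)_{T^c}\|_{\max}+\|v_{T^c}\|_1/\sqrt s.$$

Let $B$ be the least odd integer exceeding $3\log_2(2p)$, and put $\lambda_0=4Q\sqrt{2B/n}$. Estimate each entry of $\Gamma$ and $\mathbf C$ by the median of the means of $B$ equal groups of its available cases. This gives $\breve\Gamma$ and $\breve{\mathbf C}$. For $t$ in the grid $(\lambda_0\mathbb Z\cap[0,Q])^K$, let
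$$b(t)\in\arg\min\big\{\|b\|_1:\|(\breve\Gamma-D_t)b-\breve{\mathbf C}\|_{\max}\le\lambda\big\}.$$
Accept $t$ if this program is feasible and $\|b(t)-\mathcal H_sb(t)\|_1\le8s\lambda/m$. Set $\breve\beta=b(t)$ for an accepted $t$, choosing $t=0$ when possible. If none is accepted, set $\breve\beta=0$.

**Theorem 3.** *Assume (A2), (A3), $n\ge B$, $16s\lambda_0\le m$ and $\lambda\ge\lambda_0(1+2\|\beta^0\|_1)$. With probability at least $1-1/p$:*

*(i) if $D=0$, then $\|\breve\beta-\beta^0\|\le8\sqrt s\lambda/m$;*

*(ii) for any $D$, if (B4) holds with $\kappa'\ge4s\lambda_0$, then $\|\breve\beta-\beta^0\|\le C_{m,Q}\sqrt s\lambda/\kappa'$.*

**Remark.** For $\|\beta^0\|_1\gtrsim1$ and the smallest permitted $\lambda$, part (i) is the AdapDISCOM rate under its own hypotheses. Part (ii) extends it to unknown error variances at the cost of a factor $1/\kappa'$.

#### 3.3.4 Model Selection Consistency

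**Corollary.** *Under the conditions of Theorem 1, including (B3), there is a threshold $\rho\asymp\epsilon+\zeta$ with the following property. If $\min_{j\in J}|\beta_j^0|>2\rho$, then setting to zero the entries with $|\widehat\beta_j|\le\rho$ recovers $\operatorname{sign}(\beta^0)$ with probability at least $1-\eta$.*

This follows at once from $\|\widehat\beta-\beta^0\|_{\max}\le\rho$. No irrepresentable condition is needed.

## 4 Discussion

Missing blocks and unknown noise interact through the ratios $\sqrt{p_k}/n_{kl}$. The information about the noise in modality $l$ may be spread thinly over all predictors of modality $k$, and in the worst case only subjects having both modalities reveal it.

The results have limits. Condition (1) fails for diagonal $\Sigma$ and, when $s\ge2$, for first-order autoregressive $\Sigma$. In such designs (B3) must be checked for the particular $\beta^0$ and may fail, which leaves only the first bound of Theorem 1. The procedure needs $s,m,L,\kappa$ as inputs, and its dependence on $\kappa$ has not been optimized. For growing $K$ with very unequal overlaps, the two bounds need not match. The constants are large, and no numerical study is reported.

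## 5 Conclusion

When the moment equation has a stably unique sparse solution, sparse regression with missing blocks can be corrected for modality-specific noise from the data alone. The minimax cost of the correction is given by Theorems 1 and 2. It remains open whether this rate can be attained in polynomial time when $\min(K,s)\gg\log p$.

## 6 Appendix

### 6.1 Proof of Theorem 1

The proof rests on four lemmas, whose constants do not depend on $A$. A set of subjects has *share* $\pi$ if every pair $(k,l)$ is jointly observed in it at least $\pi n_{kl}$ times.

**Lemma 1.** *Consider a set of subjects with pair counts $n'_{kl}$, and positive weights with $\sum_i\pi_i\le1$. There are disjoint subsets such that the $i$th has count at least $\pi_in'_{kl}/8$ for every pair with $\pi_in'_{kl}\ge200\log(2K)$. They can be found from the pattern alone in expected polynomial time.*

*Proof.* Put $z=\log(2K)$ and divide the subjects into two halves by fair coins. By Hoeffding's inequality, with probability at least $1-2K^2e^{-2z}=1/2$, every pair count $x$ leaves at least $x/2-\sqrt{xz}$ in each half. Repeat until this happens. The square root of each new count is then at least $\sqrt{x/2}-\sqrt{2z}$.

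After $j$ halvings the square root is at least $\sqrt{2^{-j}x}-5\sqrt z$. So the count is at least $2^{-j}x/4$ whenever $2^{-j}x\ge100z$. Round each $\pi_i$ down to a power $2^{-j_i}$. By Kraft's inequality, the tree of halvings has disjoint nodes of depths $j_i$. ∎

The next lemma is a form of the median-of-means argument of Lugosi and Mendelson (2019).

**Lemma 2.** *Let $\xi_1,\dots,\xi_B$ be independent centered vectors with covariances $\preceq S$, and let $\rho=128(\sqrt{\|S\|}+\sqrt{\operatorname{tr}S/B})$. With probability at least $1-e^{-B/128}$, for every $z$, at most $B/8$ indices satisfy $|\langle\xi_i,z\rangle|>\rho\|z\|$.*

*Proof.* Let $\phi(x)=\min\{1,(2|x|/\rho-1)_+\}$, which is $2/\rho$-Lipschitz and dominates $1\{|x|>\rho\}$. For unit $z$, Chebyshev's inequality gives $\mathbb E\phi(\langle\xi_i,z\rangle)\le4\|S\|/\rho^2$. By symmetrization and contraction,
$$\mathbb E\sup_{\|z\|=1}\frac1B\sum_i\phi(\langle\xi_i,z\rangle)\le\frac{4\|S\|}{\rho^2}+\frac4\rho\sqrt{\frac{\operatorname{tr}S}B}\le\frac1{16}.$$
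By the bounded differences inequality, the supremum exceeds $1/8$ with probability at most $e^{-B/128}$. ∎

**Lemma 3.** *Assume the hypotheses of the first part of Theorem 1. Take a subsample of share $1/w$, where $w\ge1$ and $w^2\epsilon$ is below a small constant. It yields statistics $\widehat g$ and $\widehat F$ with the following properties.*

*(a) For fixed $x$ with $\|x\|\le1$, with probability at least $1-\eta/w$,*
$$\max_{|S|\le2s'}\|(\widehat g(x)-\Gamma x+\mathbf C)_S\|\lesssim w\epsilon.$$

*(b) For fixed admissible $\theta,\theta'$, with probability at least $1-e^{-a_0h}\eta/w$,*
$$\big|\widehat F(\theta,\theta')-\|r(\theta)\|^2+\|r(\theta')\|^2\big|\lesssim w^2(\epsilon+\zeta)\,d(\theta,\theta').$$

*Proof.* Since $\bar h\le s\ell_k$, the sample-size condition gives
$$(\ell_k+\bar h)\log(2K)/\nu_k\le\sqrt{(\ell_k+\bar h)/\nu_k}\le2\epsilon.\tag{2}$$
So Lemma 1 can divide the subsample into any number $B\lesssim w(\ell_k+\bar h)$ of batches, each having count at least $n_{kl}/(8wB)$ for all pairs involving $k$.

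Let $\widetilde\Gamma,\widetilde{\mathbf C}$ be the available-case second moments of a batch, which are unbiased. Write $n'_{kl}$ for its counts, with $n'_{k0}=n'_{kk}$. Put $v=(-x_0,x)$, and let $a_k,v_l$ denote blocks. Applying (B2) to each subject and summing gives
$$\operatorname{Var}\langle a,\widetilde\Gamma x-x_0\widetilde{\mathbf C}\rangle\le L^2\sum_{k\ge1,\,l\ge0}\frac{\|a_k\|^2\|v_l\|^2}{n'_{kl}}.\tag{3}$$

*Part (a).* Let $P_k=p_1+\dots+p_k$, and let $B_k$ be the least odd integer with $2^{B_k}\ge8w(1+P_k/s)^2/\eta$. Then $B_k\lesssim w\ell_k$. On modality $k$, define $\widehat g(x)$ as the coordinatewise median of $\widetilde\Gamma x-\widetilde{\mathbf C}$ over $B_k$ batches. By (3), each batch coordinate has variance at most $\sigma^2=\max_k16L^2wB_k/\nu_k$.

A median can be far from its target only if half of the batches are. Hence the error $\xi_j$ of a coordinate in modality $k$ satisfies
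$$P(|\xi_j|>z\sigma)\le(2/z)^{B_k}.\tag{4}$$
Summing over dyadic $z$ gives $\mathbb E\,\xi_j^21\{|\xi_j|>4\sigma\}\le128\sigma^22^{-B_k}$. Moreover,
$$\sum_kp_k(1+P_k/s)^{-2}\le\sum_{i\ge1}(1+i/s)^{-2}\le s.$$
By Markov's inequality, $\sum_j\xi_j^21\{|\xi_j|>4\sigma\}\le16s\sigma^2$ with probability at least $1-\eta/w$. On this event $\|\xi_S\|^2\le48s'\sigma^2\lesssim w^2\epsilon^2$ for all $|S|\le2s'$.

*Part (b).* Let $B$ be the least odd integer with $3e^{-B/128}\le e^{-a_0h}\eta/w$, so that $B\lesssim w\bar h$. Use $2B$ batches. On the first $B$ and the last $B$ respectively, compute
$$f_i^-=\widetilde\Gamma(b-b')-(u-u'),\qquad f_i^+=\widetilde\Gamma(b+b')-2\widetilde{\mathbf C}-(u+u').$$
Their means are $f^\pm=r(\theta)\pm r(\theta')$, and the target is $\langle f^-,f^+\rangle$. With $d=d(\theta,\theta')$, we have $\|f^-\|\le d$ and $\|f^+\|\le6$. Let $\Lambda=D_{(1/\nu_1,\dots,1/\nu_K)}$ and $\sigma^2=128L^2wB$. By (3),
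$$\operatorname{Cov}f_i^-\preceq\sigma^2d^2\Lambda,\qquad\operatorname{Cov}f_i^+\preceq\sigma^2\Lambda.$$

Let $V$ be the span of the $f_i^-$, with norm $|a|=\|\Lambda^{1/2}a\|$. Take a $1/2$-net $\mathcal A$ of its unit sphere, of size $e^{O(B)}$. Define
$$\widehat f\in\arg\min_f\max_{a\in\mathcal A}\big|\langle a,f\rangle-\operatorname{med}_i\langle a,f_i^+\rangle\big|,\qquad\widehat F=\operatorname{med}_i\langle f_i^-,\widehat f\rangle.$$
The minimization is a linear program.

Condition on the $f_i^-$ and apply Lemma 2 in $V$, whose dimension is at most $B$. This gives $|\operatorname{med}_i\langle a,f_i^+-f^+\rangle|\le256\sigma|a|$ on $V$. It follows that $|\langle a,\widehat f-f^+\rangle|$ is at most $512\sigma$ on $\mathcal A$, and at most $1024\sigma|a|$ on $V$. So there is a vector $z$ with $\|z\|\le1024\sigma$ such that $\langle a,\widehat f-f^+\rangle=\langle\Lambda^{1/2}a,z\rangle$ on $V$. Therefore
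$$\langle f_i^-,\widehat f\rangle-\langle f^-,f^+\rangle=\langle f_i^--f^-,f^+\rangle+\langle\Lambda^{1/2}f^-,z\rangle+\langle\Lambda^{1/2}(f_i^--f^-),z\rangle.$$

Apply Lemma 2 to the scalars in the first term and to the vectors $\Lambda^{1/2}(f_i^--f^-)$ in the third. The lemma is uniform in $z$, so $z$ may depend on the data. Since $\|\Lambda\|=1/n$, for at least $3B/4$ indices the right side is bounded in absolute value by a constant times
$$d\Big(\frac\sigma{\sqrt n}+\frac{\sigma^2}n+\sigma^2\sqrt{\frac{\operatorname{tr}\Lambda^2}B}\Big)\lesssim d\,(w\epsilon+w^2\epsilon^2+w^{3/2}\zeta).$$
The median obeys the same bound. The three applications of Lemma 2 fail with total probability at most $3e^{-B/128}$. ∎

**Lemma 4.** *Let $x^+=\Pi(x-g+u)$, where $\|(g-\Gamma x+\mathbf C)_S\|\le\xi$ for all $|S|\le2s'$. Then*
$$\|x^+-\beta^0\|\le(1-m/2)\|x-\beta^0\|+\tfrac32\big(\xi+\min\{\|u-Dx\|,\|u-D\beta^0\|\}\big).$$

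*Proof.* Let $z=x-g+u$, let $S_0$ be the set kept by $\mathcal H_{s'}$, and put $S=S_0\cup J$. If $J\setminus S_0$ is nonempty, each of its at most $s$ entries is no larger in magnitude than any of the at least $s'-s$ entries in $S_0\setminus J$. Thus $\|z_{J\setminus S_0}\|\le\frac m2\|(z-\beta^0)_S\|$. Projection onto the unit ball does not increase the distance to $\beta^0$, so
$$\|x^+-\beta^0\|\le(1+m/2)\|(z-\beta^0)_S\|.$$
Apart from the error in $g$, the vector $z-\beta^0$ equals
$$(I-\Sigma)(x-\beta^0)+u-Dx=(I-\Gamma)(x-\beta^0)+u-D\beta^0.$$
Both matrices have norm at most $1-m$, which proves the claim. ∎

**Proof of Theorem 1.** If $A\epsilon\ge1$, the error is at most $1\le A\epsilon$. Otherwise every round that is run satisfies $4^j\epsilon\le8/A$. For large $A$, Lemma 1 and (2) show that each part of round $j$ has share $1/w_j$, where $w_j=192(R+1)2^j$. The subsample of Step 3 has share $1/24$. Lemma 3 applies to all of them.

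Each application below is conditional on the parts used earlier. A round has at most $R+1$ failure events, each of probability at most $\eta/w_j$, and Step 3 has one of probability at most $\eta/24$. The total is less than $\eta$.

*Step 1.* By Lemmas 3(a) and 4, round $j$ multiplies the error by at most $1/8$ and adds $O(\|D\beta^0\|+2^j\epsilon)$. The initial error contributes at most $8^{-j_1}\le A\epsilon$. Also $\|\mathcal H_sx-\beta^0\|\le2\|x-\beta^0\|$, because $\mathcal H_sx$ is a nearest $s$-sparse vector to $x$. Summing the geometric series gives
$$d(\theta_1,\theta^0)\lesssim\epsilon+\|D\beta^0\|.\tag{5}$$

*Step 2.* The output $\theta_2$ is always admissible. For the rest of this step assume (B3). For admissible $\theta$ we have $\|b-\beta^0\|\le\|r(\theta)\|/\kappa$ and $\|u-D\beta^0\|\le\|r(\theta)\|+\|b-\beta^0\|$. Hence
$$\tfrac\kappa3\,d(\theta,\theta^0)\le\|r(\theta)\|\le d(\theta,\theta^0),\tag{6}$$
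where the right inequality does not need (B3).

Suppose a round starts with $d(\bar\theta,\theta^0)\le\delta$, as the first one does. Follow one path in the tree from $x_0=\bar b$. If $\|x_i-\beta^0\|\le\delta$, then $Dx_i\in\mathcal Q(x_i)$ and $\|Dx_i-\bar u\|\le2\delta$. So the point $u\in\mathcal U(x_i)$ nearest to $Dx_i$ is within $\gamma\delta$ of it. Let $x_{i+1}$ be the corresponding child.

The node $x_i$ is independent of part $i+1$, and Lemma 3(a) is needed only along this path. The gradient error is $O(\delta/A)$, which is at most $\gamma\delta$ for large $A$. Lemma 4 gives
$$\|x_{i+1}-\beta^0\|\le(1-m/2)\|x_i-\beta^0\|+3\gamma\delta\le\delta.$$
Thus $\|x_R-\beta^0\|\le7\gamma\delta/m$, and $b^*=\mathcal H_sx_R$ is within $14\gamma\delta/m\le\delta$ of $\beta^0$. Choose $u^*\in\mathcal U(b^*)$ within $\gamma\delta$ of $Db^*$. The pair $\theta^*=(b^*,u^*)$ is in the list, and
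$$\|r(\theta^*)\|=\|\Sigma(b^*-\beta^0)+Db^*-u^*\|\le15\gamma\delta/m=\kappa\delta/16.$$

The list has at most $e^{a_0h}$ members, all within distance $5\delta$ of $\bar\theta$, and it is independent of the last part. By Lemma 3(b) and a union bound, every value of $\widehat F(\cdot,\bar\theta)$ has error $O(\delta^2/A)$. For large $A$, the selected pair $\theta$ therefore satisfies
$$\|r(\theta)\|^2\le(\kappa\delta/16)^2+O(\delta^2/A)\le(\kappa\delta/12)^2.$$
By (6), $d(\theta,\theta^0)\le\delta/4$, which is the next radius. By induction,
$$d(\theta_2,\theta^0)\le\delta_0=A(\epsilon+\zeta).\tag{7}$$

*Step 3.* If $\Delta\ge16\delta_0/\kappa$ and $A$ is large, the error of $\widehat F(\theta_1,\theta_2)$ is at most $\kappa^2\Delta^2/64$. So whenever $b_2$ is returned, $\|r(\theta_1)\|\ge\kappa\Delta/8$, and therefore $\Delta\le8d(\theta_1,\theta^0)/\kappa$. With (5), this proves the first bound for either output, without (B3).

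Now assume (B3). If $\Delta\ge16\delta_0/\kappa$, then (6) and (7) give $\|r(\theta_1)\|\ge5\kappa\Delta/16$ and $\|r(\theta_2)\|\le\kappa\Delta/16$. Hence $\widehat F(\theta_1,\theta_2)\ge5\kappa^2\Delta^2/64$, and $b_2$ is returned. If instead $\Delta<16\delta_0/\kappa$, both candidates are within $17\delta_0/\kappa$ of $\beta^0$. In both cases the error is $O(\epsilon+\zeta)$. Together with the first bound, this proves the second.

There are $O(\log N)$ rounds, each with $e^{O(h)}$ nodes. Each linear program has $e^{O(h)}(w_j/\eta)^{O(1)}$ constraints, and $w_j\lesssim N$. This gives the running time. ∎

### 6.2 Proof of Theorem 2

In this subsection all implicit constants are absolute. The next lemma compares mixtures in which two blocks have fixed marginal laws. This is what makes the incomplete subjects uninformative.

**Lemma 5.** *Let $o$ be uniform on the unit sphere of $\mathbb R^q$, with $q\ge2$. Given $o$, draw $M$ independent copies of a Gaussian pair $(G,Y)$ with standard marginals and $\operatorname{Cov}(G,Y)=ou^\top$. Let $P_u$ be the law of the sample after integrating out $o$. If $\|u\|,\|u'\|\le a\le1/2$, then*
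$$\operatorname{TV}(P_u,P_{u'})\lesssim a\|u-u'\|M/\sqrt q.$$

*Proof.* Let $\mathbf G,\mathbf Y$ be the data matrices. Put $g=\mathbf Go$, $\xi=g-\mathbf Yu$ and $\varsigma=1-\|u\|^2$. Given $o$, the log-likelihood ratio against $u=0$ is
$$\mathcal L=\tfrac12\|g\|^2-\tfrac1{2\varsigma}\|\xi\|^2-\tfrac M2\log\varsigma.$$
Move $u$ along the segment with velocity $\dot u=u'-u$, and set
$$\alpha=-\langle u,\dot u\rangle/\varsigma,\qquad z=\mathbf Y\dot u+\alpha\xi,\qquad\psi=g-\xi/\varsigma.$$
Then $\dot{\mathcal L}=z^\top\xi/\varsigma-\alpha M$ and $\nabla_o\mathcal L=\mathbf G^\top\psi$. The score of the mixture is the posterior mean of $\dot{\mathcal L}$.

Let $P=I-oo^\top$ and $\mathbf V=\mathbf GP\mathbf G^\top/(q-1)$. The tangent field $o\mapsto P\mathbf G^\top z$ has spherical divergence $(q-1)(\alpha\operatorname{tr}\mathbf V-g^\top z)$. Apply the divergence theorem to this field multiplied by $e^{\mathcal L}$. It shows that
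$$\alpha\operatorname{tr}\mathbf V-g^\top z+z^\top\mathbf V\psi$$
has posterior mean zero. Adding it to $\dot{\mathcal L}$, we see that the score is the posterior mean of
$$z^\top(\mathbf V-I)\psi+\alpha\operatorname{tr}(\mathbf V-I).$$

The matrix $\mathbf V$ is a normalized Wishart matrix with $q-1$ degrees of freedom, independent of $(z,\psi)$. The entries of $z$ and $\psi$ are centered Gaussian, with variances at most $\|\dot u\|^2/\varsigma$ and $a^2/\varsigma$ respectively. So the score has second moment at most
$$\frac2{q-1}\,\mathbb E\|z\psi^\top+\alpha I\|_F^2\lesssim\frac{a^2\|\dot u\|^2M^2}q.$$
Total variation is at most the integral of the mean absolute score along the segment. ∎

**Proof of Theorem 2.** It suffices to prove each of the two terms of $\rho$ separately.

*Preliminaries.* Let $(Z,y)$ be Gaussian with covariance $\Omega$, where $\mathbb Ey^2=1$ and $\|\Omega-I\|\le1/2$. Suppose that $(\Gamma-D)\beta^0=\mathbf C$ with $0\preceq D\preceq I/4$. Then $\Omega-\operatorname{diag}(D,0)\succeq I/4$ is a valid covariance for $(X,y)$, and its regression coefficient is $\beta^0$. Dividing all variables by $\sqrt2$ gives the eigenvalue bounds of (B1) with $m=1/8$. It halves $D$ and the constant in (1). We may therefore work with such matrices $\Omega$.

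For a $q\times r$ standard Gaussian matrix, each of the events $\sigma_{\max}>\sqrt q+\sqrt r+x$ and $\sigma_{\min}<\sqrt q-\sqrt r-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Let $\Xi$ be $q\times q$ standard Gaussian, and put $H=(\Xi+\Xi^\top)/\sqrt2$. There are at most $(eq/2s)^{2s}$ sets $T$ with $|T|\le2s$. So if $s/q$ is small, with positive probability $\|H\|\le5\sqrt q$ and $\sigma_{\min}(H_{T^cT})\ge\sqrt q/2$ for all such $T$. Then $I+H/(40\sqrt q)$ is within $1/8$ of the identity and satisfies (1) with constant $1/80$. Call such a matrix *good*.

In case (a), let $\mathcal I$ consist of $q=\lfloor p_k/2\rfloor$ predictors of modality $k$, and put $M=n_{kl}$. In case (b), let $\mathcal I$ consist of $q=\lfloor p/2\rfloor$ predictors whose complement meets at least $h$ modalities, and put $M=N$.

*First term.* Take $D=0$. Let $\Gamma_0$ be block diagonal, with good blocks on $\mathcal I$ and $\mathcal I^c$. Let $e_0$ be the coordinate vector of a predictor outside $\mathcal I$, chosen in modality $l$ in case (a). For an $(s-1)$-sparse $v$ supported on $\mathcal I$ with $v^\top\Gamma_0v=\mu^2$, set
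$$\beta^0=e_0/8+v,\qquad\Gamma=\Gamma_0-8(\Gamma_0ve_0^\top+e_0v^\top\Gamma_0).$$
Then $\mathbf C=\Gamma_0e_0/8-8\mu^2e_0$ does not depend on $v$. For small $\mu$, we have $\|\Omega-I\|\le1/2$, and (1) holds with constant $1/160$.

Only the covariances between $\mathcal I$ and the chosen predictor vary with $v$. So at most $M$ subjects are informative, and all Kullback–Leibler divergences are $O(M\mu^2)$.

A greedy choice gives $\exp(c's\log(q/s))$ supports of size $s-1$ that pairwise share at most half of their elements. Their normalized indicator vectors $v$ are at least $2\mu/3$ apart. Take $\mu$ to be a small multiple of $\min\{1,\sqrt{s\log(q/s)/M}\}$. Fano's inequality then gives an error of at least $\mu/3$ with probability at least $1/2$.

*Second term: construction.* Choose a support $J$ disjoint from $\mathcal I$. Fix $\Gamma_{JJ}=\operatorname{diag}(g_j)$ and $\mathbf C_J$ as specified below, and let
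$$\beta_j^0=\mathbf C_j/(g_j-D_{jj}),\qquad j\in J.$$
The predictors outside $\mathcal I\cup J$ have a good covariance and are independent of the other observed variables. Let $Z_{\mathcal I}=\Gamma_1^{1/2}G$, with $\Gamma_1$ good and $G$ standard Gaussian. Set
$$\operatorname{Cov}\big(G,(Z_J,y)\big)=aO\Phi.$$
Here $O$ is a uniformly random $q\times|J|$ matrix with orthonormal columns, and $a$ is a large absolute multiple of $\kappa$. The equation $(\Gamma-D)\beta^0=\mathbf C$ holds provided that $\Phi$ annihilates $(\beta_J^0,-1)$. We index the hypotheses by $\omega\in\{0,1\}^{h_0}$ and use a parameter $\mu\le1/4$.

In case (b), take $h_0=h$, and let $J$ contain one predictor from each of $h$ modalities. Put $g_j=1$ and $\mathbf C_j=1/(8\sqrt h)$. Give the modality of $j$ the error variance $\mu\omega_j$, and set $\Phi=[I_h,\beta_J^0]$.

In case (a), take $h_0=1$, and let $J$ consist of two predictors of modality $l$. Put $(g_1,g_2)=(1,7/8)$ and $\mathbf C_j=g_j/16$. Give modality $l$ the error variance $\mu\omega$. Then $\beta_J^0=(1,1)/16$ at $\omega=0$, and the change at $\omega=1$ is parallel to $(7-8\mu,8-8\mu)$. Let $f$ be the unit vector in the orthogonal direction $(8-8\mu,8\mu-7)$, and set
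$$\Phi=\begin{pmatrix}\beta_2^0&-\beta_1^0&0\\f_1&f_2&\langle f,\beta_J^0\rangle\end{pmatrix}.$$
The second row does not depend on $\omega$. The first two columns have determinant $\langle f,\beta_J^0\rangle\ge1/176$.

All other error variances are zero. In both cases $\|\Phi\|\le2$, and the first $|J|$ columns $\Phi_J$ satisfy $\sigma_{\min}(\Phi_J)\gtrsim1$. Flipping $\omega_j$ changes only row $j$ of $\Phi$, by $O(\mu/\sqrt{h_0})$. Finally $\|\Omega-I\|\le1/4+O(a)\le1/2$ when $c$ is small.

*Second term: condition (1).* For $T\subset\mathcal I$ with $|T|\le2s$, let
$$E_T=\{x\in\mathbb R^{\mathcal I}:x_T=0,\ (\Gamma_1x)_T=0\}.$$
Let $P_T$ project onto $(\Gamma_1^{1/2}E_T)^\perp$, which has dimension at most $4s$. Write $O=\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. Use the singular value bounds with $x=\sqrt q/8$, and a union bound. With probability at least $0.99$, they give $\|P_TO\|\le1/2$ for all such $T$.

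Work on this event. Let $v\in\mathbb R^p$ be supported on a set $T$ with $|T|\le2s$, and put $z=a\Phi_Jv_J$. Then $(\Gamma v)_{\mathcal I}=\Gamma_1v_{\mathcal I}+\Gamma_1^{1/2}Oz$. Testing against $x\in E_{T\cap\mathcal I}$, and separately using that $\Gamma_1$ is good, gives
$$\|(\Gamma v)_{\mathcal I\setminus T}\|\ge\max\big\{\|z\|/2,\ \|v_{\mathcal I}\|/80-2\|z\|\big\}\gtrsim\|v_{\mathcal I}\|+a\|v_J\|.$$
The remaining good block controls the other coordinates of $v$. Since $\Sigma_{T^cT}=\Gamma_{T^cT}$, our choice of $a$ yields (1) with constant $2\kappa$.

*Second term: testing.* Compare two hypotheses that differ only in $\omega_j$, and reveal all columns of $O$ except the $j$th. That column $o$ is uniform on the unit sphere of a subspace of dimension $q-|J|+1$.

Let $G'$ be the component of $G$ in this subspace. Let $Y'$ collect the other coordinates of $G$ and all remaining variables. The covariance of $Y'$ is bounded below and depends on neither $o$ nor $\omega_j$. Up to zero columns, $\operatorname{Cov}(G',Y')=a\,o\,\Phi_{j\cdot}$.

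In case (a), the row $\Phi_{j\cdot}$ vanishes in the response column. So a subject lacking modality $k$ or modality $l$ has a law free of $(o,\omega)$. In both cases, then, at most $M$ subjects are informative, and we may treat them as fully observed. After whitening $Y'$, Lemma 5 bounds the total variation distance by
$$O\big(\kappa^2\mu M/\sqrt{qh_0}\big).$$
This is at most $1/10$ when $\mu$ is a small multiple of $\min\{\tau^2,\sqrt{qh_0}/(\kappa^2M)\}$.

We finish with Assouad's argument. Draw $\omega$ uniformly, and let $\widehat\omega$ index the coefficient vector nearest to $\widetilde\beta$. Each bit of $\widehat\omega$ is wrong with probability at least $0.45$. Hence at least $h_0/4$ bits are wrong with probability at least $0.2/0.75>0.26$. Each wrong bit adds a term of order $\mu^2/h_0$ to the squared distance between the two coefficient vectors. So on this event $\|\widetilde\beta-\beta^0\|\gtrsim\mu$. Discarding the matrices $O$ for which (1) fails costs probability at most $0.01$. ∎

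### 6.3 Proof of Theorem 3

Each group mean has variance at most $2BQ^2/n$. By the median bound (4) with $z=4$ and a union bound, all entries of $\breve\Gamma-\Gamma$ and $\breve{\mathbf C}-\mathbf C$ are at most $\lambda_0$ in magnitude, with probability at least $1-1/p$. Work on this event.

Let $t^*$ be the vector of true error variances rounded down to the grid. Then $\|\breve\Gamma-D_{t^*}-\Sigma\|_{\max}\le2\lambda_0$, so $\beta^0$ is feasible at $t^*$. Hence $v=b(t^*)-\beta^0$ satisfies $\|v_{J^c}\|_1\le\|v_J\|_1$. By (A2),
$$m\|v\|^2\le2\lambda\|v\|_1+2\lambda_0\|v\|_1^2\le4\sqrt s\lambda\|v\|+8s\lambda_0\|v\|^2.$$
Thus $\|v\|\le8\sqrt s\lambda/m$ and $\|v_{J^c}\|_1\le8s\lambda/m$, so $t^*$ is accepted. If $D=0$, then $t^*=0$, which proves (i).

Now let $t$ be any accepted point, and put $v=b(t)-\beta^0$. Let $T$ be the union of $J$ and the positions of the $2s$ largest entries of $b(t)$. Acceptance gives $\|v_{T^c}\|_1\le8s\lambda/m$ and $\|v_{T^c}\|_{\max}\le8\lambda/m$. From the identity
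$$\Sigma v=(\Gamma-D_t)b(t)-\mathbf C+(D_t-D)b(t)$$
we obtain
$$\|(\Sigma v)_{T^c}\|_{\max}\le2\lambda+\lambda_0\|v\|_1+8Q\lambda/m.$$
Since $\|v\|_1\le\sqrt{3s}\|v\|+8s\lambda/m$, condition (B4) yields
$$\kappa'\|v\|\le\Big(\frac52+\frac{8(Q+1)}m\Big)\sqrt s\lambda+\sqrt3\,s\lambda_0\|v\|.$$
The last term is at most $\kappa'\|v\|/2$, which proves (ii). ∎
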